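# A Direct Proof of Dual Abstract Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

People reason about causes in a vocabulary much coarser than the one in which they take measurements. The Dual Abstract ID theorem of Xia and Bareinboim (2024) says when this is safe: a counterfactual query is identifiable across a constructive abstraction exactly when its high-level translation is identifiable in the classical sense. The original proof passes through the theory of $\tau$-abstractions, counterfactual axioms, and an induction on nested counterfactuals. In this paper, we derive the theorem from the fact that an acyclic system of equations has exactly one solution. We show that taking quotients preserves counterfactuals and maps the low-level models with a given cluster diagram onto the high-level models with that diagram. The two notions of identifiability then become the same statement. The proof covers unobserved confounding, edges inside clusters, and variables that belong to no cluster.

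## 1 Introduction

A physician asks whether a course of treatment works, although her records list single doses. A climatologist asks about the effects of El Niño, although his instruments report local temperatures. In each case the data live on one level and the causal question on another, and one hopes to answer the question without modeling every detail.

Structural causal models (SCMs) make this hope precise (Pearl 2000). An SCM determines observational, interventional, and counterfactual distributions, the three layers of the Pearl Causal Hierarchy (Bareinboim et al. 2022). A query is identifiable when the available distributions and the causal diagram determine its value.

Work on causal abstraction relates SCMs on different levels (Rubenstein et al. 2017; Beckers and Halpern 2019). Xia and Bareinboim (2024), henceforth XB, define identification across levels and prove that it is equivalent to classical identification on the higher level. This result, their Theorem 1, justifies their neural identification algorithm. Their proof builds a high-level model, shows that it is an abstraction in the sense of Beckers and Halpern, and translates that conclusion back into counterfactual probabilities. App. B reviews this argument and related work.

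We keep XB's constructions and replace the argument. In Sec. 2, we show that the abstraction of a low-level solution solves the high-level equations, and hence is the high-level solution. In Sec. 3, we show that every high-level model arises in this way, which gives both directions of the theorem at once. The proofs, in App. A, invoke no earlier result on abstractions. App. C checks that they cover XB's definitions both as printed and as used in their examples.

### 1.1 Preliminaries

Capitals denote variables, lowercase letters denote values, and boldface denotes sets. The domain of $\mathbf X$ is $\mathcal D_{\mathbf X}$.

**Definition 1 (SCM and Causal Diagram).** An SCM $\mathcal M$ over $\mathbf V$ consists of exogenous variables $\mathbf U$, a distribution $P(\mathbf U)$, and an equation $V\gets f_V(\mathbf{pa}_V,\mathbf u_V)$ for each $V\in\mathbf V$. The sets $\mathbf{Pa}_V\subseteq\mathbf V\setminus\{V\}$ and $\mathbf U_V\subseteq\mathbf U$ are the declared arguments of $f_V$. The causal diagram has an edge $W\to V$ when $W\in\mathbf{Pa}_V$, and an edge $V\leftrightarrow W$ when $V\ne W$ and $\mathbf U_V,\mathbf U_W$ are dependent. ∎

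We write $\mathbf U_{\mathbf A}=\bigcup_{V\in\mathbf A}\mathbf U_V$, and write $f_V(\mathbf v,\mathbf u)$ when the arguments are read off full assignments. As in XB, endogenous domains are finite and diagrams are acyclic.

An intervention $\mathbf X\gets\mathbf x$ replaces the equations of $\mathbf X$ by constants. For each $\mathbf u$, the resulting system has exactly one solution $\mathcal M_{[\mathbf x]}(\mathbf u)$, obtained by evaluating the equations in topological order. Its $\mathbf Y$-coordinates form the counterfactual $\mathbf Y_{[\mathbf x]}(\mathbf u)$. Joint distributions of counterfactuals are induced by a single draw of $\mathbf u$ from $P(\mathbf U)$.

**Definition 2 (Identifiability).** A query is ID from a diagram $\mathcal G$ and a collection of distributions $\mathbb Z$ if any two SCMs with diagram $\mathcal G$ that agree on $\mathbb Z$ also agree on the query. ∎

## 2 Quotients of Structural Causal Models

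### 2.1 Clusters and Their Responses

We begin with the map between the two levels.

**Definition 3 (Constructive Abstraction Function; XB, Defs. 5–6).** Let $\mathbb C=\{\mathbf C_1,\dots,\mathbf C_n\}$ consist of disjoint nonempty subsets of $\mathbf V_L$, called clusters. The remaining variables $\mathbf O$ are called *omitted*. Let $\mathbf V_H=\{H_1,\dots,H_n\}$. A constructive abstraction function is a map
$$\tau(\mathbf v)=(\tau_1(\mathbf c_1),\dots,\tau_n(\mathbf c_n))$$
in which each $\tau_i:\mathcal D_{\mathbf C_i}\to\mathcal D_{H_i}$ is onto. It acts in the same way on values of any union of clusters. ∎

The fibers of the $\tau_i$ are XB's intravariable clusters $\mathbb D$.

**Definition 4 ($Q$-$\tau$ Consistency; XB, Def. 7).** A query is a probability
$$Q=P\big(\tau(\mathbf Y_{1[\mathbf x_1]})=\mathbf y_1,\ \dots,\ \tau(\mathbf Y_{m[\mathbf x_m]})=\mathbf y_m\big),$$
where every $\mathbf Y_k$ and $\mathbf X_k$ is a union of clusters. With $\mathbf H_k$ the high-level variables corresponding to $\mathbf Y_k$, its translation is
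$$\tau(Q)=P\big(\mathbf H_{1[\tau(\mathbf x_1)]}=\mathbf y_1,\ \dots,\ \mathbf H_{m[\tau(\mathbf x_m)]}=\mathbf y_m\big).$$
An SCM $\mathcal M_H$ over $\mathbf V_H$ is $Q$-$\tau$ consistent with an SCM $\mathcal M_L$ over $\mathbf V_L$ if $Q(\mathcal M_L)=\tau(Q)(\mathcal M_H)$. ∎

Omitted variables can carry influence between clusters. Given $\mathcal M_L$, let $\mathbf S_i$ be the smallest set that contains $\mathbf C_i$ and every omitted parent of each of its own members.

**Definition 5 (C-DAG; cf. XB, Def. 9).** For $i\neq j$, the C-DAG of $\mathcal M_L$ has an edge $\mathbf C_j\to\mathbf C_i$ when $\mathbf C_j$ contains a parent of a member of $\mathbf S_i$. It has an edge $\mathbf C_i\leftrightarrow\mathbf C_j$ when $\mathbf U_{\mathbf S_i}$ and $\mathbf U_{\mathbf S_j}$ are dependent. ∎

We identify the node $\mathbf C_i$ with $H_i$. As in XB, clusterings are admissible, so the C-DAG is acyclic.

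**Definition 6 (Abstract Invariance Condition (AIC); cf. XB, Def. 8).** The *response* $r_i(\mathbf v,\mathbf u)$ is the value of $\mathbf C_i$ at $\mathbf u$ under the intervention that holds every other cluster at its value in $\mathbf v$. The model $\mathcal M_L$ satisfies the AIC if, for all $i,\mathbf u,\mathbf v,\mathbf v'$,
$$\tau(\mathbf v)=\tau(\mathbf v')\quad\Longrightarrow\quad\tau_i(r_i(\mathbf v,\mathbf u))=\tau_i(r_i(\mathbf v',\mathbf u)).\tag{1}$$
∎

In words, the abstract value of a cluster responds only to the abstract values of the other clusters. The AIC is a standing assumption in XB. They print it with $(f_V(\mathbf v,\mathbf u))_{V\in\mathbf C_i}$ in place of $r_i(\mathbf v,\mathbf u)$, which we call the *mechanism form*. That form implies (1), as shown in App. C.1, and we prove the theorem for both.

**Example 1 (from XB, Ex. 3).** Wealth $R$, two doses $A,B$, and recovery $Y$ are generated from independent, nonconstant random bits by
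$$R\gets U_{RY},\quad A\gets R\oplus U_A,\quad B\gets(R\wedge A)\oplus U_B,\quad Y\gets(A\wedge B\wedge U_{RY})\oplus U_Y.$$
Take $\mathbf C_1=\{A,B\}$ with $\tau_1(a,b)=a\wedge b$, leave $\mathbf C_2=\{Y\}$ unchanged, and omit $R$. Then $\mathbf S_1=\{R,A,B\}$, and the C-DAG has edges $\mathbf C_1\to\mathbf C_2$ and $\mathbf C_1\leftrightarrow\mathbf C_2$. The response $r_1$ ignores $\mathbf v$, and $r_2$ reads it only through $a\wedge b$, so (1) holds. The mechanism form fails, because changing $R$ alone can change $f_A\wedge f_B$. ∎

### 2.2 Quotient Construction

Fix an acyclic diagram $\mathcal G_{\mathbb C}$. Let $\Omega_L(\mathcal G_{\mathbb C})$ be the class of SCMs over $\mathbf V_L$ that satisfy the AIC and have C-DAG $\mathcal G_{\mathbb C}$. Let $\Omega_H(\mathcal G_{\mathbb C})$ be the class of SCMs over $\mathbf V_H$ with causal diagram $\mathcal G_{\mathbb C}$.

Choose a right inverse $\sigma_i$ of each $\tau_i$ and a value $\mathbf o$ of $\mathbf O$. Put $\sigma(\mathbf h)=(\sigma_1(h_1),\dots,\sigma_n(h_n),\mathbf o)$, so that $\tau(\sigma(\mathbf h))=\mathbf h$.

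**Definition 7 (Quotient).** The quotient $\overline{\mathcal M}_L$ of $\mathcal M_L$ keeps $\mathbf U$ and $P(\mathbf U)$ and has the equations
$$H_i\gets g_i(\mathbf h,\mathbf u):=\tau_i\big(r_i(\sigma(\mathbf h),\mathbf u)\big).\tag{2}$$
The declared arguments of $g_i$ are $\mathbf U_{\mathbf S_i}$ and the parents of $H_i$ in the C-DAG. ∎

In words, we replace the high-level values by representatives, let the cluster respond, and abstract the result.

**Proposition 1 (Quotients Preserve Counterfactuals).** *If $\mathcal M_L\in\Omega_L(\mathcal G_{\mathbb C})$, then $\overline{\mathcal M}_L\in\Omega_H(\mathcal G_{\mathbb C})$, and*
$$\tau\big(\mathcal M_{L[\mathbf x]}(\mathbf u)\big)=\overline{\mathcal M}_{L[\tau(\mathbf x)]}(\mathbf u)\tag{3}$$
*for every $\mathbf u$ and every intervention $\mathbf x$ on a union of clusters. Consequently, $Q(\mathcal M_L)=\tau(Q)(\overline{\mathcal M}_L)$ for every query $Q$.* ∎

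## 3 Identification Across Abstractions

The analyst does not know $\mathcal M_L$. She has its C-DAG and distributions $\mathbb Z=\{P(\mathbf V_{L[\mathbf z_k]})\}_{k=1}^{\ell}$, where each $\mathbf Z_k$ is a possibly empty union of clusters. Write $\tau(\mathbb Z)=\{P(\mathbf V_{H[\tau(\mathbf z_k)]})\}_{k=1}^{\ell}$. Two models are $\mathbb Z$-$\tau$ consistent if they are consistent on all the queries $P(\tau(\mathbf V_{L[\mathbf z_k]})=\mathbf h)$.

**Definition 8 (Abstract Identification; XB, Def. 10).** A query $Q$ is $\tau$-ID from $\mathcal G_{\mathbb C}$ and $\mathbb Z$ if $\mathbb Z$-$\tau$ consistency implies $Q$-$\tau$ consistency for all pairs in $\Omega_L(\mathcal G_{\mathbb C})\times\Omega_H(\mathcal G_{\mathbb C})$. ∎

By Prop. 1, the low-level model in this definition can be replaced by its quotient. It remains to find out which high-level models are quotients.

**Definition 9 (Lift).** Let $\mathcal M_H\in\Omega_H(\mathcal G_{\mathbb C})$ have mechanisms $g_i$. Its lift keeps $\mathbf U$ and $P(\mathbf U)$ and has the equations
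$$\mathbf C_i\gets\sigma_i\big(g_i(\tau(\mathbf v),\mathbf u)\big),\qquad\mathbf O\gets\mathbf o,\tag{4}$$
read coordinate by coordinate. Each member of $\mathbf C_i$ has as arguments $\mathbf U_{H_i}$ and all members of the parent clusters of $\mathbf C_i$. Omitted variables have no arguments. ∎

**Example 2 (Example 1 continued).** Take $\sigma_1(h)=(h,h)$. In the lift of a model of treatment and recovery, both doses copy the treatment, wealth is constant, and the recovery mechanism reads $A\wedge B$. ∎

**Proposition 2 (Every Model Is a Quotient).** *The lift of any $\mathcal M_H\in\Omega_H(\mathcal G_{\mathbb C})$ lies in $\Omega_L(\mathcal G_{\mathbb C})$ and satisfies both forms of the AIC. Its quotient is $\mathcal M_H$.* ∎

The two propositions give XB's theorem.

**Theorem 1 (Dual Abstract ID; XB, Thm. 1).** *For every constructive abstraction function $\tau$, C-DAG $\mathcal G_{\mathbb C}$, data $\mathbb Z$, and query $Q$,*
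$$Q\text{ is }\tau\text{-ID from }\mathcal G_{\mathbb C}\text{ and }\mathbb Z\iff\tau(Q)\text{ is ID from }\mathcal G_{\mathbb C}\text{ and }\tau(\mathbb Z).$$
*The same holds if $\Omega_L(\mathcal G_{\mathbb C})$ is replaced by any subclass that contains the lifts.* ∎

In words, identification across the abstraction can be decided entirely on the higher level. The last clause covers the models that satisfy the mechanism form of the AIC.

## 4 Conclusions

We proved the Dual Abstract ID theorem by showing that the quotient map preserves counterfactuals and is onto. The table compares the two proofs, using XB's numbering in the middle column.

| Step | XB | This paper |
|---|---|---|
| Solutions correspond | Counterfactual axioms, Corol. 3, and an induction on nested counterfactuals | Substitution into the equations |
| Probabilities correspond | Three definitions of $\tau$-abstraction, Lemmas 3–4, and one direction of Prop. 1 | The two events are equal |
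| The diagram is preserved | Left implicit | Read off the arguments |
| Every high-level model occurs | Lemma 5, by way of Alg. 1 | $\tau\circ\sigma=\mathrm{id}$ |
| The equivalence | One argument per direction | One change of variable |

## A Proofs

### A.1 Proofs of Sec. 2

**Proof of Proposition 1.** The equations of $\mathbf S_i$ read only $\mathbf S_i$, the parent clusters of $\mathbf C_i$, and $\mathbf U_{\mathbf S_i}$. Hence $r_i$ depends only on those parent clusters and $\mathbf U_{\mathbf S_i}$, and $g_i$ is a function of its declared arguments. With these arguments, Def. 1 draws exactly the edges of Def. 5. So $\overline{\mathcal M}_L\in\Omega_H(\mathcal G_{\mathbb C})$.

Let $\mathbf v=\mathcal M_{L[\mathbf x]}(\mathbf u)$ and $\mathbf h=\tau(\mathbf v)$. We check that $\mathbf h$ solves the equations of $\overline{\mathcal M}_L$ under $\tau(\mathbf x)$.

If $\mathbf C_i\subseteq\mathbf X$, then $h_i$ is the value prescribed by $\tau(\mathbf x)$. Otherwise $\mathbf v$ satisfies the original equations of $\mathbf C_i\cup\mathbf O$. It is therefore the solution when the other clusters are held at their values in $\mathbf v$, which means that $\mathbf c_i=r_i(\mathbf v,\mathbf u)$. Since $\tau(\mathbf v)=\tau(\sigma(\mathbf h))$, the AIC gives
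$$h_i=\tau_i\big(r_i(\mathbf v,\mathbf u)\big)=\tau_i\big(r_i(\sigma(\mathbf h),\mathbf u)\big)=g_i(\mathbf h,\mathbf u).$$
Thus $\mathbf h$ is a solution, and uniqueness gives (3).

By (3), the events defining $Q$ and $\tau(Q)$ consist of the same values of $\mathbf u$. Both models use $P(\mathbf U)$, so the probabilities agree. □

### A.2 Proofs of Sec. 3

**Proof of Proposition 2.** In the lift, $\mathbf S_i=\mathbf C_i$ and $\mathbf U_{\mathbf S_i}=\mathbf U_{H_i}$, and the endogenous arguments of $\mathbf C_i$ are exactly its parent clusters in $\mathcal G_{\mathbb C}$. So the lift is acyclic and has C-DAG $\mathcal G_{\mathbb C}$.

The equations of $\mathbf C_i$ read neither $\mathbf C_i$ nor $\mathbf O$, so its response is its mechanism (4). Therefore
$$\tau_i\big(r_i(\mathbf v,\mathbf u)\big)=g_i(\tau(\mathbf v),\mathbf u).$$
The right side depends on $\mathbf v$ only through $\tau(\mathbf v)$, which gives both forms of the AIC. Setting $\mathbf v=\sigma(\mathbf h)$ shows that the quotient has the mechanisms $g_i$. □

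**Proof of Theorem 1.** By Prop. 1, $Q$ is $\tau$-ID exactly when
$$\tau(\mathbb Z)(\overline{\mathcal M}_L)=\tau(\mathbb Z)(\mathcal M_H)\quad\Longrightarrow\quad\tau(Q)(\overline{\mathcal M}_L)=\tau(Q)(\mathcal M_H)$$
for all $\mathcal M_L\in\Omega_L(\mathcal G_{\mathbb C})$ and $\mathcal M_H\in\Omega_H(\mathcal G_{\mathbb C})$. As $\mathcal M_L$ ranges over $\Omega_L(\mathcal G_{\mathbb C})$, or over any subclass containing the lifts, $\overline{\mathcal M}_L$ ranges over exactly $\Omega_H(\mathcal G_{\mathbb C})$, by Props. 1 and 2. The displayed condition is therefore Def. 2 for $\tau(Q)$, $\mathcal G_{\mathbb C}$, and $\tau(\mathbb Z)$. □

The same proof applies to conditional queries, since Prop. 1 preserves both numerator and denominator.

## B Background on Abstract Identification

Anand et al. (2023) introduced C-DAGs and built an SCM over the clusters when no values are merged. Schooltink and Zennaro (2024) extended C-DAGs to omitted variables. Geiger et al. (2025) decompose constructive abstraction into marginalizing variables, merging variables, and merging values. Eq. (2) performs these three operations together.

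Among other treatments, Englberger and Dhami (2025) show that do-calculus on an abstract graph is valid on the lower level, and Lorenz and Tull (2026) express $Q$-$\tau$ consistency through natural transformations. Xia and Bareinboim (2025) study identification without the AIC, using partial projections and soft interventions. The closest earlier proof of Thm. 1 known to us remains XB's own.

### B.1 Comparisons with Secs. 2 and 3

The theorem and the ideas behind both constructions are due to XB. The quotient is their Alg. 1, with the substitutions of their Ex. 6 built in. The lift is an explicit instance of the construction in their Lemma 5. They use that lemma for their hierarchy theorem. Their proof of Thm. 1 also needs it tacitly, where it assumes that some low-level model matches a given pair of high-level models.

Our contribution is the shorter verification. XB compute the high-level solution one variable at a time. We already have a candidate, $\tau(\mathbf v)$, and only check that it satisfies the equations. Transferring fixed points in this way is a standard device. The identity $\mathbf c_i=r_i(\mathbf v,\mathbf u)$, proved in place above, is an instance of the composition property of Galles and Pearl (1998).

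Because (3) already equates the relevant events, the passage through $\tau$-abstractions is unnecessary. This also removes the need to specify allowed interventions and an induced map between them, a choice that Fan and Zhang (2026) show to be delicate.

## C Further Discussion

XB's printed definitions differ slightly from those used in their examples. Here we check that Thm. 1 covers the variants.

A lift has isolated omitted variables, no directed edges inside clusters, and one set of exogenous arguments per cluster. It therefore satisfies every variant below, with the same C-DAG. So it suffices to show that each low-level model of a variant lies in $\Omega_L(\mathcal G_{\mathbb C})$, or agrees on all queries with a model that does. In the second case, the proof of Thm. 1 uses the quotient of that model.

### C.1 The Mechanism Form of the AIC

**Lemma 1.** *Let $\mathcal M$ satisfy the mechanism form of the AIC. Let $\mathcal M'$ be either $\mathcal M$ itself or $\mathcal M$ with the equations of $\mathbf O$ replaced by constants. If $\mathbf x,\mathbf x'$ are values of the same union of clusters and $\tau(\mathbf x)=\tau(\mathbf x')$, then $\tau(\mathcal M_{[\mathbf x]}(\mathbf u))=\tau(\mathcal M'_{[\mathbf x']}(\mathbf u))$ for all $\mathbf u$.* ∎

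*Proof.* Start both intervened systems from the same state, and repeatedly update all variables at once. The two states keep equal images under $\tau$: on intervened clusters because $\tau(\mathbf x)=\tau(\mathbf x')$, and on the others by the mechanism form. By acyclicity, the states after $|\mathbf V_L|$ rounds are the two solutions. □

Taking $\mathcal M'=\mathcal M$ and intervening on all clusters but $\mathbf C_i$ gives (1).

The other choice of $\mathcal M'$ handles the literal reading of XB's Defs. 8–9, in which omitted variables are simply deleted from the diagram. This $\mathcal M'$ still satisfies the mechanism form and agrees with $\mathcal M$ on all queries, and its omitted variables contribute no edges to Def. 5.

### C.2 Bidirected Edges

XB draw a bidirected edge between clusters when a single pair of their variables is joined by one. With omitted variables projected, the pair ranges over $\mathbf S_i\times\mathbf S_j$. This rule presupposes the usual meaning of missing bidirected edges:
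$$\mathbf U_V\perp\!\!\!\perp\mathbf U_W\ \text{ for all }V\in\mathbf A,\ W\in\mathbf B\quad\Longrightarrow\quad\mathbf U_{\mathbf A}\perp\!\!\!\perp\mathbf U_{\mathbf B}.\tag{5}$$
Condition (5) holds, for instance, when the exogenous variables are mutually independent. Under (5), the pairwise rule agrees with Def. 5. Quotients and lifts keep $P(\mathbf U)$, and their sets of exogenous arguments are unions of the original ones. They therefore inherit (5), and likewise mutual independence, so App. A is unchanged when either condition is imposed on both levels.

A purely graphical projection also joins two clusters when $\mathbf S_i$ and $\mathbf S_j$ share a noiseless variable. To match it, give each omitted variable a fresh independent coin that it ignores. Def. 5 then draws that edge too, and no query changes.

Finally, the pairwise rule cannot be used with unrestricted $P(\mathbf U)$, because the theorem would then be false.

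**Example 3.** Let $A,B,Y$ copy exogenous bits $U_A,U_B,U_Y$, where $U_A,U_B$ are fair and independent and $U_Y=U_A\oplus U_B$. Abstract $\{A,B\}$ to $X=A\oplus B$ and keep $Y$. The AIC holds. The three bits are pairwise independent, so the pairwise rule draws no edges.

Take as data one intervention on $\{A,B\}$ and one on $Y$. In the edgeless high-level diagram, these identify $P(X=1,Y=1)$ as the product of the marginals, here $1/4$. Its low-level value is $1/2$, so the query is not $\tau$-ID. Def. 5 draws $X\leftrightarrow Y$ in this model, and with that definition Thm. 1 holds for arbitrary $P(\mathbf U)$. ∎
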